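\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Li}{\mathcal L}
\newcommand{\nul}{\varnothing}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Mean Field Asymptotics of Noisy Markov Decision Evolutionary Games over Polynomial Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tembine, Le Boudec, El-Azouzi and Altman showed that a Markov game in which $N$ players meet in small random groups reduces to a game of one player against a population profile. Their strategies are stationary and their discount rate $\beta$ is fixed. We prove this reduction for all strategies based on a player's private history and for horizons $1/\beta$ polynomial in $N$, with no attractor, stability or monotonicity assumption. We assume finite state, action and signal sets, bounded groups, regular dependence on the profile, and one of two kinds of noise. If noise masks the presence of any one participant in an event, every Nash equilibrium is an $O((\beta N)^{-1/2})$-equilibrium against a random mean field, and the condition $\beta N\to\infty$ cannot be weakened. The second kind concerns pairwise meetings that are always noticed and dated, with outcomes that have full joint support and a kernel independent of the profile. The other players then jointly hold a record of every meeting of a deviator. The reduction nevertheless holds for $1/\beta=o(N^{1/6}/\log N)$. We apply the results to a Hawk and Dove game.
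\end{abstract}

\section{Introduction}

We consider the population model of Tembine, Le Boudec, El-Azouzi and Altman \cite{TLEA}. Each of $N$ players has an internal state. In every time slot of length $1/N$ a few players are drawn at random, and their states and actions determine their gains and their next states. The main result of \cite{TLEA} is that, for large $N$, a player may treat the others as a population profile that she cannot influence. It is proved for stationary strategies and a fixed discount rate $\beta$. The long run is discussed under a global attractor hypothesis.

The model is meant for players who maximize long-run fitness and may react to everything they have observed. For such players the reduction is in doubt. A player affects her partners, who affect theirs, and after a time of order $\log N$ she may have reached everybody. Gronwall estimates stop at that time. Stability cannot be assumed either, because the dynamics is chosen by the players, and a population that wants to punish deviations will choose an unstable one.

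In this paper we show that noise moves the barrier from $\log N$ to a power of $N$, uniformly over all strategies based on private histories. We use two noise hypotheses, stated in Section~\ref{sec-hyp}. Under the first, no participant's presence in an event can be proved from the outcomes of the others. The reduction then holds for $1/\beta=o(N)$, and this is sharp. Under the second, meetings are pairwise, always noticed, and have outcomes of full joint support. We then reach $1/\beta=o(N^{1/6}/\log N)$, an exponent that we do not claim is optimal.

There are two obstacles. First, transitions are synchronized, so a player knows something about the trace she leaves, and the population might return this information to her later. We exclude this with a decoupling inequality in total variation. Second, when all meetings are noticed, the other players could compare dates and identify every meeting of a deviator. No argument that pools their information can then succeed. We show by an expansion that they cannot act on this information.

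\subsection{Related Work}

For fixed discounting, Doncel, Gast and Gaujal \cite{DGG} prove convergence of equilibria in strategies depending on time and own state. They show that it can fail when the exact profile is observed. Lacker \cite{Lacker} proves convergence of closed-loop equilibria of nondegenerate diffusion games on a fixed horizon. His players observe more than ours, and our equilibrium notion is modeled on his weak equilibria. Cardaliaguet and Rainer \cite{CR} show that convergence fails for ergodic costs when players remember each other's positions. Tangpi and Zhang \cite{TZ} obtain ergodic convergence for open-loop equilibria under displacement monotonicity. These papers do not determine how fast the horizon may grow with $N$.

In anonymous random matching games, Kandori \cite{Kandori} and Ellison \cite{Ellison} sustain cooperation by contagious punishments. Without noise, contagion takes a time of order $\log N$, so some noise hypothesis is needed here. That noise makes most players negligible is an idea of \cite{FLP}. Sugaya and Wolitzky \cite{SW} rule out cooperation in repeated games when the per-capita capacity of the monitoring is much smaller than the discount rate. Our players receive signals at a constant rate, so this capacity does not vanish.

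The closest technical result is the $\Omega(N)$ lower bound of Boczkowski, Feinerman, Korman and Natale \cite{BFKN} for noisy rumor spreading. Our slot-by-slot entropy estimate follows their idea. Their observations are one-way, so neither obstacle above arises. Hiding one signal among the noise of others is also the principle of privacy amplification by shuffling \cite{BBGN}. Decoupled tangent sequences are classical \cite{DG}.

\subsection{Structure}

Section~\ref{sec-model} describes the model and Section~\ref{sec-main} states the results. Section~\ref{sec-ex} treats the Hawk and Dove game, and Section~\ref{sec-concl} concludes. All proofs are in the Appendix.

\section{Model description}\label{sec-model}

\subsection{The Process With $N$ Players}

$\bullet$ There are finite sets $\X$ of states (which may include a type), $\mathcal A$ of actions and $\Y$ of outcomes. A player in state $x$ who receives outcome $y$ moves to $\Gamma(x,y)$. An outcome may also carry a private signal. The null outcome $\nul\in\Y$ means that nothing is noticed, and $\Gamma(x,\nul)=x$. Initial states are fixed and arbitrary.

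$\bullet$ Slot $n=0,1,\dots$ takes place at time $n/N$. In each slot every player holds an action. Let $z_j(n)\in\Z=\X\times\mathcal A$ be the state and action of player $j$. The \emph{population profile} is $Z(n)=\frac1N\sum_j\delta_{z_j(n)}$. We use the $\ell^1$ norm on profiles, and its maximum over slots on paths of profiles.

$\bullet$ \emph{Local interaction.} When $Z(n)=\zeta$, a size $k\in\{0,\dots,\bar k\}$ is drawn with probability $J_k(\zeta)$, followed by a uniform ordered list of $k$ distinct players. Their outcomes have law $L_k(y_1,\dots,y_k|z_1,\dots,z_k;\zeta)$. All other players receive $\nul$. Since the list is uniform, we may take $L_k$ symmetric under permutations of the participants. Put $W_k=J_kL_k$ and $W_0=J_0$.

$\bullet$ \emph{Strategies.} The private history $H_j(n)$ consists of the initial state of $j$, her outcomes before slot $n$, and her actions up to and including slot $n$. A strategy chooses each action, possibly at random, from the preceding private history. Thus players have perfect recall and an exact clock. A strategy profile $\sigma=(\sigma_1,\dots,\sigma_N)$ need not be symmetric and may depend on $N$ in any way.

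\subsection{Payoffs}

A participant with pair $z_1$ who meets $z_2,\dots,z_k$ has expected gain $g_k(z_1,\dots,z_k;\zeta)$, symmetric in $z_2,\dots,z_k$. Gains are observed only through outcomes. Let $G_i(n)$ be the gain of player $i$ in slot $n$, which is zero if she is not selected. For $0<\beta\le1$ put $\rho=e^{-\beta/N}$ and $w_n=(1-\rho)\rho^n$. The discounted payoff per unit time is
\[
R^N_i(\sigma)=N\sum_{n\ge0}w_n\,\E_\sigma G_i(n).
\]
We call $\sigma$ an $\epsilon$-Nash equilibrium if $R_i^N(\tau,\sigma_{-i})\le R_i^N(\sigma)+\epsilon$ for all players $i$ and strategies $\tau$.

\subsection{One Player Against the Population}

For $y\ne\nul$ define the mean field rates and payoff
\begin{align*}
A(y|z,\zeta)&=\sum_{k\ge1}k\sum_{z_2,\dots,z_k}\ \sum_{y_2,\dots,y_k}W_k(y,y_2,\dots,y_k|z,z_2,\dots,z_k;\zeta)\prod_{l=2}^k\zeta(z_l),\\
r(z,\zeta)&=\sum_{k\ge1}kJ_k(\zeta)\sum_{z_2,\dots,z_k}g_k(z,z_2,\dots,z_k;\zeta)\prod_{l=2}^k\zeta(z_l).
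\end{align*}
A \emph{macroscopic player} faces a given path $\zeta=(\zeta(n))_n$. If her pair in slot $n$ is $z$, she receives $y\ne\nul$ with probability $A(y|z,\zeta(n))/N$, and $\nul$ otherwise. Her payoff is $\sum_nw_n\E\,r(z(n),\zeta(n))$. She has no effect on the path and sees it only through her outcomes.

Let $R_i(\tau;\sigma)$ be her expected payoff when she starts from the initial state of $i$, uses $\tau$, and faces a path drawn beforehand from the law of $Z$ under $\sigma$. Let $\Phi_n(\zeta)$ be the law of her pair $z(n)$ against $\zeta$ when she takes the initial state and the strategy $\sigma_i$ of a uniformly chosen $i$.

\begin{defn}
The strategy profile $\sigma$ is a \emph{mean field $\epsilon$-equilibrium} if
\begin{align*}
&R_i(\tau;\sigma)\le R_i(\sigma_i;\sigma)+\epsilon\quad\text{for all }i,\tau&&\text{(optimality)},\\
&\textstyle\sum_nw_n\E_\sigma\|Z(n)-\Phi_n(Z)\|\le\epsilon&&\text{(consistency)}.
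\end{align*}
\end{defn}

For a common stationary strategy, $\zeta(n)=\Phi_n(\zeta)$ is the Euler scheme of the differential equation of \cite{TLEA}. The path must be allowed to be random, since unstable dynamics amplifies microscopic noise.

\section{Main Results}\label{sec-main}

\subsection{Assumptions}\label{sec-hyp}

We always assume H1, together with H2 or H3.
\begin{description}
\item[H1] (Regularity.) Entrywise, $W_k(\cdot\,;\zeta)\le(1+C_0\|\zeta-\zeta'\|)W_k(\cdot\,;\zeta')$. Each $g_k$ is bounded by $C_0$ and is $C_0$-Lipschitz in $\zeta$.
\item[H2] (Masked participation.) Let $\underline y=(y_2,\dots,y_k)$ and $\underline z=(z_2,\dots,z_k)$. For $1\le k\le\bar k$ and all values of the arguments,
\[
\sum_yW_k(y,\underline y|z,\underline z;\zeta)\le C_0\big[W_k(\nul,\underline y|z',\underline z;\zeta)+W_{k-1}(\underline y|\underline z;\zeta)\big].
\]
\item[H3] (Noticed pairs.) $J_2=1$, the kernel $L_2$ does not depend on $\zeta$, and $L_2(y,y'|z,z')>0$ exactly when $y\ne\nul$ and $y'\ne\nul$.
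\end{description}

The condition on $W_k$ in H1 holds if each entry is either zero, or Lipschitz and bounded below. H2 says that whatever happens to a player's partners could have happened without her. It holds in each of the following cases.
\begin{itemize}
\item Players observe only their own state, as in \cite{TLEA}, and in each event every vector of new internal states has probability bounded below.
\item Players jump one at a time, at rates that may depend on the profile, and a selected player receives $\nul$ with probability bounded below.
\item All events are noticed, all vectors of non-null outcomes have probability bounded below, and $J_{k-1}\ge cJ_k$ for $k\ge1$ and some $c>0$.
\end{itemize}
H2 fails under H3. Put
\[
N_*=N\ \text{ under H2},\qquad N_*=N^{1/6}/\log N\ \text{ under H3}.
\]
Constants $C$ depend only on the model. They never depend on $N$, $\beta$, the time, the initial states or the strategies.

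\subsection{Convergence results}

The first tool says that a sparse sample of an arbitrary process cannot detect its own effect on the future. We write $\Ent$ for Shannon entropy in nats.

\begin{lem}[Sparse decoupling]\label{lem-dec}
Let $\G_0\subset\dots\subset\G_n$ be a filtration. Let $V_0,\dots,V_{n-1},\Theta$ take finitely many values, with $V_s$ measurable for $\G_{s+1}$ and $\Theta$ for $\G_n$. Given $\G_n$, let the $V_s'$ be independent with laws $\P(V_s\in\cdot\,|\G_s)$. Let $S$ contain each index with probability $p$, independently of everything else. The total variation distance between the laws of $(S,(V_s)_{s\in S},\Theta)$ and $(S,(V'_s)_{s\in S},\Theta)$ is at most $4\sqrt K$, where
\[
K=p^2\sum_s\Ent(V_s)+p\Ent(\Theta).
\]
\end{lem}

The second tool concerns the following \emph{display model}. In each slot a uniformly random pair meets. If its members display $z,z'\in\Z$, they receive marks $v,v'$ in a finite set $\V$ with probability
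\[
\mathsf L(v,v'|z,z')=\mathsf L(v',v|z',z)>0,
\]
where $\sum_{v'}\mathsf L(v,v'|z,z')$ does not depend on $z$. A player's \emph{trace} is the sequence of her marks, with $\nul$ in the slots where she is not selected. A \emph{rule} gives her mixed display in each slot as a function of her earlier trace.

\begin{prop}[Influence of one player]\label{prop-inf}
In the display model, let $\log N\le T\le q$ and $n\le NT$. Let $f$ be a $[0,1]$-valued function of the first $n$ entries of the traces of $q$ given players. Whatever the rules are, changing the rule of one player changes $\E f$ by at most $CT\log N\sqrt{q/N}$.
\end{prop}

These tools give the main result. For a function $\psi$ of a private history, let $\bar\psi_\tau(\zeta)$ be its expectation for the macroscopic player who starts from the initial state of $i$ and uses $\tau$ against $\zeta$.

\begin{thm}[Asymptotically equivalent game]\label{thm-main}
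Assume H1, and H2 or H3. Let $T\ge1$ and $n\le NT$. Let $\psi$ be a function of $H_i(n)$ and $\varphi$ a Lipschitz function of $(Z(0),\dots,Z(n))$, both with values in $[0,1]$. For every $\sigma$, $i$ and $\tau$,
\[
\Big|\E_{\tau,\sigma_{-i}}\big[\psi(H_i(n))\varphi(Z)\big]-\E_\sigma\big[\bar\psi_\tau(Z)\varphi(Z)\big]\Big|\le C\left(\sqrt{\frac T{N_*}}+\frac{\Lip\varphi}{N_*}\right).
\]
\end{thm}

With $\varphi=1$, the whole private history of any deviator is within $C\sqrt{T/N_*}$ in total variation of that of a macroscopic player.

\subsection{Equilibria}

\begin{thm}\label{thm-eq}
Assume H1, and H2 or H3, and put $\delta=(\beta N_*)^{-1/2}$. For every $\sigma$, $i$ and $\tau$,
\[
|R_i^N(\tau,\sigma_{-i})-R_i(\tau;\sigma)|\le C\delta,\qquad\sum_nw_n\E_\sigma\|Z(n)-\Phi_n(Z)\|\le C\delta.
\]
Hence every $\epsilon$-Nash equilibrium is a mean field $(\epsilon+2C\delta)$-equilibrium, and every mean field $\epsilon$-equilibrium is an $(\epsilon+2C\delta)$-Nash equilibrium.
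\end{thm}

The randomness of the profile disappears in monotone games. Call the states \emph{uncoupled} if, for $z=(x,a)$ and $x'\ne x$, the rate $Q(x'|z)=\sum_{y:\Gamma(x,y)=x'}A(y|z,\zeta)$ does not depend on $\zeta$. A deterministic path $\mu$ then defines a Markov decision problem with jump probabilities $Q/N$ and rewards $w_nr(\cdot,\mu(n))$. Call $\mu$ an \emph{equilibrium path} if it is the law of the state and action under an optimal Markov policy for this problem, started from the initial empirical distribution.

\begin{cor}\label{cor-mon}
Under the assumptions of Theorem~\ref{thm-eq}, suppose that the states are uncoupled and that $\mu$ is an equilibrium path. Every $\epsilon$-Nash equilibrium satisfies
\[
\sum_nw_n\E\big\langle Z(n)-\mu(n),\,r(\cdot,\mu(n))-r(\cdot,Z(n))\big\rangle\le\epsilon+C\delta.
\]
\end{cor}

Under the strong form of the monotonicity condition of Lasry and Lions \cite{LL}, the bracket is at least a positive multiple of $\|Z(n)-\mu(n)\|^2$. All Nash equilibria then follow $\mu$ as $\beta N_*\to\infty$.

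\subsection{Sharpness of the horizon $N$}

\begin{thm}\label{thm-sharp}
For every $b>0$ there are a model satisfying H1 and H2 and a number $\epsilon_b>0$ with the following property. For all large even $N$, with $\beta=b/N$ and suitable initial states, some symmetric stationary strategy profile is an exact Nash equilibrium and is not a mean field $\epsilon_b$-equilibrium.
\end{thm}

\section{Illustrating example}\label{sec-ex}

Animals meet in pairs and play Hawk or Dove, with the gains used in \cite{TLEA}:
\[
g(H,H)=\tfrac{\bar v}2-c,\quad g(H,D)=\bar v,\quad g(D,H)=0,\quad g(D,D)=\tfrac{\bar v}2.
\]
An animal's outcome records whether it fed and which behavior it perceived, and its energy level moves accordingly. If every pair of such outcomes has positive probability, H3 holds. If each animal can also, independently, leave a meeting unaffected and unaware of it, H2 holds. Theorem~\ref{thm-eq} applies in both cases, for any finite number of energy levels, whether or not the dynamics has an attractor.

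With one energy level and $0<\bar v<2c$, the conclusion is explicit. We have $r(H,\zeta)-r(D,\zeta)=\bar v-2c\,\zeta(H)$, so a constant fraction $\bar v/(2c)$ of Hawks is an equilibrium path. By Corollary~\ref{cor-mon}, every Nash equilibrium satisfies
\[
\sum_nw_n\E\Big(Z(n)(H)-\frac{\bar v}{2c}\Big)^2\le\frac C{\sqrt{\beta N_*}}.
\]
All animals would gain if everyone played Dove. No system of memory, signals and retaliation can sustain this while $1/\beta=o(N_*)$.

\section{Concluding remarks}\label{sec-concl}

With noisy interactions and private information, the reduction of \cite{TLEA} survives for a time polynomial in $N$. Under H2 the order of this time is exactly $N$. Under H3 we do not know whether $N^{1/6}/\log N$ can be replaced by $N$. Our results do not cover players who observe the exact profile or the identity of their partners.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem-dec}}

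Realize $V_s'$ as a function of $\pi_s=\P(V_s\in\cdot\,|\G_s)$ and an independent uniform variable $\omega_s$. For $\lambda\in[0,1]$, give each index an independent label $c_s$, equal to \emph{absent}, \emph{real} or \emph{copy} with probabilities $1-p$, $p\lambda$ and $p(1-\lambda)$. Let $S$ be the set of indices that are not absent. Put $O_s=*$, $V_s$ or $V'_s$ accordingly, and
\[
O^{>s}=(O_{s+1},\dots,O_{n-1},\Theta),\qquad O=O^{>-1}.
\]
For $|f|\le1/2$, the function $F(\lambda)=\E f(O)$ is a polynomial. We must bound $|F(1)-F(0)|$. Fix $\lambda<1$.

\emph{The derivative.} Define $\delta_s(v)$ by
\[
\P(V_s=v\,|\,\G_s,O^{>s})=(1+\delta_s(v))\pi_s(v),
\]
with $\delta_s(v)=0$ if $\pi_s(v)=0$. Condition on $\G_s$, $O^{>s}$ and $(c_t,\omega_t)_{t<s}$. This fixes every coordinate of $O$ except $O_s$, and gives $V_s$ the law $(1+\delta_s)\pi_s$ and $V_s'$ the law $\pi_s$. With $\xi_s=1_{\{c_s=\mathrm{copy}\}}\delta_s(V_s')$, we get
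\[
F'(\lambda)=p\sum_s\big(\E[f|c_s=\mathrm{real}]-\E[f|c_s=\mathrm{copy}]\big)=\frac1{1-\lambda}\E\Big[f(O)\sum_s\xi_s\Big].
\]
Let $\mathcal H_s=\G_n\vee\sigma(c_t,\omega_t:t\ge s)$. The variable $\xi_s$ is $\mathcal H_s$-measurable. The function $\delta_s$ is $\mathcal H_{s+1}$-measurable and has mean zero under $\pi_s$. Hence $\E[\xi_s|\mathcal H_{s+1}]=0$: the $\xi_s$ are martingale differences in reversed time.

\emph{Their size.} Let $\Psi(x)=(1+x)\log(1+x)-x$. Then $\E\Psi(\delta_s(V_s'))$ is the conditional mutual information $I(V_s;O^{>s}|\G_s)$. Since $S$ is independent of $\G_n$ and $O^{>s}$ is a function of $O^{>s-1}$,
\begin{align*}
I(V_s;O^{>s}|\G_s)&\le I(V_s;O^{>s}|\G_s,S)\\
&\le\Ent(O^{>s-1}|\G_s,S)-\Ent(O^{>s}|\G_{s+1},S).
\end{align*}
The sum over $s$ telescopes and is at most $\Ent(O|S)\le p\sum_s\Ent(V_s)+\Ent(\Theta)$. Thus $\sum_s\E\Psi(\xi_s)\le(1-\lambda)K$.

For $x\ge-1$ we have $\Psi(x)\ge\min(x^2,|x|)/3$. Split $\xi_s$ into its parts on $\{\xi_s\le1\}$ and $\{\xi_s>1\}$, and center each part given $\mathcal H_{s+1}$. Orthogonality for the first parts and the triangle inequality for the second give
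\[
\E\Big|\sum_s\xi_s\Big|\le\sqrt{3(1-\lambda)K}+6(1-\lambda)K.
\]
Integrating in $\lambda$ yields $|F(1)-F(0)|\le\sqrt{3K}+3K$. This is at most $4\sqrt K$ if $3K\le1$, and otherwise the lemma is trivial. \qed

\subsection*{Proof of Proposition \ref{prop-inf}}

A meeting of the deviator will be rewritten as a purely noisy meeting of two players, one of whom must forget it. That player is a new deviator. We repeat this depth first, and gain a small factor each time a deviation has been completely removed.

Choose $\varepsilon\in(0,1)$ with $\mathsf L\ge\varepsilon/|\V|^2$. In slot $s$ an ordered pair $(I_s,I'_s)$ receives marks $(v_s,v'_s)$. With probability $\varepsilon$ the slot is \emph{noisy} and the marks are independent and uniform. Otherwise their law is $(\mathsf L-\varepsilon/|\V|^2)/(1-\varepsilon)$, extended bilinearly to mixed displays. The \emph{record} is the sequence of pairs, noise indicators and marks. A \emph{system} gives all mixed displays as functions of the past record.

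Let $D_s$ consist of $I_s$, $I_s'$, the trace of $I_s$ up to and including $s$, and the trace of $I'_s$ before $s$. Let $\xi_s$ denote a variable of the form
\[
1_{\{s\text{ noisy}\}}\big(1_{\{v'_s=u\}}-1/|\V|\big),\qquad u\in\V.
\]
In a product, each factor has its own fixed $u$. Let $\mathcal F_s$ be generated by the record up to and including $s$, except $v_s'$. In every system, $D_s$ is $\mathcal F_s$-measurable and $\E[\xi_s|\mathcal F_s]=0$.

Put $M=\lceil C_2T\rceil$, where $C_2\ge6$ is chosen in Step 4. We may assume that $T\log N\sqrt{q/N}$ is smaller than any given constant. In particular $T\le N$ and $q+M+1\le N$.

\medskip\noindent\emph{Step 1: a multilinear bound.}
Let $U$ consist of the traces of at most $q+M+1$ fixed players and at most $M$ variables $D_t$ at fixed slots. Let $|B|\le1$ be a deterministic function and $1\le m\le M$. We claim that in every system
\begin{equation}\label{eq-multi}
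\E\Big|N^{-m}\sum_{s_1,\dots,s_m\text{ distinct}}\xi_{s_1}\cdots\xi_{s_m}B(\underline s,D_{s_1},\dots,D_{s_m},U)\Big|\le d^m,
\end{equation}
where $d=CT\log N\sqrt{q/N}$.

Let $L=\lceil(2M+2)\log_2N\rceil\ge12T$. By Chernoff's bound, the probability that some player has more than $L$ meetings is at most $N2^{-L}$. Replace every trace with more than $L$ marks by one fixed symbol, on which $B$ is set to zero. This changes the left side by at most $2T^mN2^{-L}\le N^{-m}$. Each trace and each $D_s$ now takes at most $e^\chi$ values, where $2\le\chi\le CT\log^2N$.

We use the inequality $\|\sum_sX_s\|_p^2\le(p-1)\sum_s\|X_s\|_p^2$ for martingale differences and $p\ge2$ \cite{Rio}. Replace $U$ by a constant, and let $\Sigma_m(t)$ be the sum over $s_1<\dots<s_m<t$, without the factor $N^{-m}$. Then
\[
\|\Sigma_m(t)\|_p^2\le(pe^{2\chi/p})^m\,t^m/m!.
\]
Indeed, $\Sigma_m(t)=\sum_{s<t}\xi_sa_s(D_s)$, where for each fixed value $D$ the variable $a_s(D)$ has the form $\Sigma_{m-1}(s)$. The summands are martingale differences, and $\|a_s(D_s)\|_p\le e^{\chi/p}\max_D\|a_s(D)\|_p$. The bound follows by induction from $|\Sigma_0|\le1$.

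There are $m!$ orderings of the slots and at most $e^{3(q+M)\chi}$ values of $U$. Take $p=(q+M)\chi/m\ge\chi$. The maximum over these values costs a factor $e^{3m}$ in $L^p$. The truncated expectation is therefore at most
\[
N^{-m}e^{4m}\sqrt{m!}\,(pn)^{m/2}\le\big(e^8(q+M)\chi T/N\big)^{m/2}.
\]
Since $M\le Cq$, this proves \eqref{eq-multi}.

\medskip\noindent\emph{Step 2: the terms of the expansion.}
Number the players so that those seen by $f$, and the one whose rule changes, are among $1,\dots,q+1$. A \emph{term of type $(l,m)$} has \emph{hosts} $1,\dots,h$, where $h=q+1+l+m$, and has the form
\begin{equation}\label{eq-term}
N^{-l-m}\sum_{t_1<\dots<t_l}\E_{\Sy_{l+1}}\Big[\xi_{t_1}\cdots\xi_{t_l}\sum_{s_1,\dots,s_m}\xi_{s_1}\cdots\xi_{s_m}\,B\Big].
\end{equation}
All $l+m$ slots are distinct. The coefficient $B$ is a function of these slots, of the variables $D$ at these slots, and of the hosts' traces. We call the slots $t_a$ \emph{open} and the slots $s_a$ \emph{closed}, and put $t_0=-1$. A term may be averaged over parameters in $[0,1]$, which we suppress.

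A term comes with systems $\Sy_0,\dots,\Sy_{l+1}$ and lists of players $\Li_0,\dots,\Li_l$. The system $\Sy_0$ is given by the original rules. For $0\le a\le l$ we require the following.
\begin{enumerate}
\item[(i)] The system $\Sy_{a+1}$ depends on the summation slots only through $t_1,\dots,t_a$. In it, a player's display in slot $s$ is a function of her own earlier trace and, for each $1\le b\le a$ with $t_b<s$, of $D_{t_b}$ and the hosts' traces up to and including $t_b$.
\item[(ii)] The systems $\Sy_{a+1}$ and $\Sy_a$ differ only after slot $t_a$, and only for players in $\Li_a$. Each entry of $\Li_a$ is a function of $I_{t_1},\dots,I_{t_a}$, and is either $I_{t_a}$ or a host.
\end{enumerate}
The expectation of $f$ under the changed rules is a term of type $(0,0)$, with $B=f$ and one entry in $\Li_0$.

\medskip\noindent\emph{Step 3: expanding a term.}
Suppose first that $\Li_l$ is empty, so that $\Sy_{l+1}=\Sy_l$. If $l=0$ the term is \emph{final}. If $l\ge1$ the system does not depend on $t_l$. We move the sum over $t_l$ inside the expectation and put its range into $B$. This closes $t_l$ and gives a term of type $(l-1,m+1)$.

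Otherwise let $k$ be the last entry of $\Li_l$ and $t=t_l$. Let $\Sy^\lambda$ agree with $\Sy_{l+1}$, except that $k$ mixes her displays under $\Sy_{l+1}$ and $\Sy_l$ with weights $\lambda$ and $1-\lambda$. The term equals its value at $\lambda=0$ plus the integral of its derivative in $\lambda$.

The value at $\lambda=0$ is a term of the same type with $k$ removed from $\Li_l$. We call this a \emph{deletion}.

The derivative is a sum over slots $s>t$. In each summand the transition in slot $s$ is replaced by a signed kernel. This kernel lives on non-noisy meetings of $k$ with some $j\ne k$. For each of the two orders of the pair, it gives mass $\vartheta_j(v,v')/(N(N-1))$ to the marks $v$ for $k$ and $v'$ for $j$. Here $\vartheta_j$ is the difference of the values of $\mathsf L$ at the two displays of $k$. Her own mark has a law independent of her display, so
\begin{equation}\label{eq-zero}
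\sum_{v'}\vartheta_j(v,v')=0,\qquad\vartheta_j(v,v')=\sum_u\vartheta_j(v,u)\big(1_{\{v'=u\}}-1/|\V|\big).
\end{equation}
Summands in which a closed slot equals $s$ vanish, because $s$ is not noisy. We make two exact changes of variables.

\emph{(a) Moving the deviator to a host.} If $k>h$, then $k=I_t$, and we exchange the labels $k$ and $h+1$ in all slots after $t$. If $k\le h$ we do nothing. Pairs are uniform, so the relabeled record comes from a system $\widetilde\Sy$ in which each exchanged player continues the other's trace from slot $t$ and uses the other's display function. By (i), nobody else's display function changes. The system $\widetilde\Sy$ does not depend on $s$, and it satisfies (i) once $h+1$ is a host. The signed kernel now concerns the host $\tilde k=\min(k,h+1)$.

The variables $\xi$ and the traces of $1,\dots,h$ are unchanged. Each old $D_{s'}$ is a function of the new $D_{s'}$, of $D_t$ and of the trace of $h+1$. Hence $B$ keeps its form.

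\emph{(b) Replacing the meeting by noise.} Fix the order of the pair and the mark $v$ of $\tilde k$. In an ordinary slot, the event that the slot is noisy with $I'_s=j$ and $v_s'=v'$ has probability $\varepsilon/(N|\V|)$. We can therefore replace the signed kernel by an ordinary slot with weight
\begin{equation}\label{eq-weight}
\frac{|\V|}{\varepsilon(N-1)}\,1_{\{s\text{ noisy},\ I'_s\ne\tilde k\}}\,\vartheta_{I_s'}(v,v_s'),
\end{equation}
provided that the traces are edited whenever they are read later. The edit sets the entry of $I_s$ in slot $s$ to $\nul$, and then sets that of $\tilde k$ to $v$.

In $B$ this edit uses only $I_s$, $\tilde k$ and $v$. In the system it changes, by (i) and since $s>t$, only the displays of $I_s$ and $\tilde k$ after $s$. Call the edited system $\Sy_{l+2}$. Put $t_{l+1}=s$, replace $\Sy_{l+1}$ by $\widetilde\Sy$, append $h+1$ to $\Li_l$, and put $\Li_{l+1}=(\tilde k,I_s)$. Conditions (i) and (ii) hold.

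By \eqref{eq-zero}, the weight \eqref{eq-weight} is a sum over $u$ of $N^{-1}\xi_s$ times a coefficient bounded by $2|\V|/\varepsilon$. By (i), this coefficient is a function of $D_{t_1},\dots,D_{t_{l+1}}$ and the hosts' traces. Thus the integrated derivative is a sum of $2|\V|^2$ terms of type $(l+1,m)$. We call this an \emph{opening}.

\medskip\noindent\emph{Step 4: summation.}
Expand until each term is final or has $l+m=M$. The number of openings leading to a term is $l+m$. Each opening adds three list entries, so a term with $r$ openings has had at most $3r+1$ deletions. The expansion is therefore finite. For $r\ge1$, the number of resulting terms with $r$ openings, multiplied by the bound on their coefficients, is at most $C_1^r$. Here $C_1\ge1$ depends only on $\varepsilon$ and $|\V|$.

The only final term without openings is the expectation of $f$ under the original rules. By \eqref{eq-multi}, the other final terms sum to at most $\sum_{m\ge1}(C_1d)^m$ in absolute value. In each remaining term, apply \eqref{eq-multi} for fixed open slots and bound their factors $\xi$ by $1$. These terms contribute at most
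\[
C_1^M\max_{0\le l\le M}\frac{T^l}{l!}\,d^{M-l}.
\]
Take $C_2=2e^3C_1^2$. We may assume $d\le e^{-4}C_1^{-2}$. For $l\ge M/2$ use $T^l/l!\le(2e/C_2)^{M/2}$, and for $l<M/2$ use $T^l/l!\le e^M$. In both cases the contribution is at most $e^{-M}\le1/N$. The total is at most $2C_1d+1/N$. \qed

\subsection*{Proof of Theorem \ref{thm-main}}

We may assume that $N$ is large and $T\le N_*$. By H1, $A$ and $r$ are Lipschitz in $\zeta$. Coupling two macroscopic players slot by slot gives
\begin{equation}\label{eq-lip}
\Lip\bar\psi_\tau\le CT.
\end{equation}

\noindent{\bf Under H2.}
Let $Z^\circ$ be the profile of the $N-1$ players other than $i$, so that $\|Z-Z^\circ\|\le2/N$. The \emph{reference process} is the $(N-1)$-player game in which they use $\sigma_{-i}$.

\emph{Step 1: embedding player $i$ in the reference process.}
Fix a slot and all current pairs, that of $i$ being $z$. Let $e$ be the vector of the others' outcomes, and $\nu(e)$ its probability in the reference process. In the $N$-player game, let $\alpha(e)$ be the probability that $i$ is not selected and $e$ occurs. Let $\gamma_z(y,e)$ be the probability that $i$ is selected, receives $y$, and $e$ occurs.

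Write $(N)_k=N(N-1)\cdots(N-k+1)$. A list of $k$ others has probability $1/(N)_k$ in one process and $1/(N-1)_k$ in the other. With H1, this gives $|\alpha(e)-\nu(e)|\le C\nu(e)/N$.

A list of $k-1$ partners of $i$, with outcomes $\underline y$, contributes
\[
\frac kN\cdot\frac1{(N-1)_{k-1}}\sum_yW_k(y,\underline y|z,\underline z;Z)
\]
to $\sum_y\gamma_z(y,e)$. Apply H2, and average over $z'=z_j$, where $j$ ranges over the $N-k$ remaining players. Up to a factor $C/N$, and by H1, the two resulting terms are reference probabilities of events that produce the same $e$. Summing gives
\[
\sum_y\gamma_z(y,e)\le p\,\nu(e)\quad\text{for some }p=C/N\le1/2.
\]

Define an \emph{intermediate process}, with the same strategies as the real one. In each slot draw $e$ from $\nu$. Then give $i$ the outcome $y\ne\nul$ with probability $\gamma_z(y,e)/\nu(e)$, and $\nul$ otherwise. The others follow the reference process exactly, whatever $i$ does.

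The real and intermediate probabilities of $(y,e)$ agree when $y\ne\nul$. When $y=\nul$ they differ by at most $C\nu(e)/N$, and the intermediate one is at least $\nu(e)/2$. The chi-square divergence in one slot, and hence the relative entropy, is at most $C/N^2$. By the chain rule and Pinsker's inequality, the joint laws of all private histories differ by at most $C\sqrt{T/N}$ in total variation.

\emph{Step 2: decoupling.}
In each slot $s$ of the reference process, after drawing $e$, draw a table $V_s\in\Y^{\Z}$. Its entries are independent, and $V_s(z)=y\ne\nul$ has probability $\gamma_z(y,e)/(p\nu(e))$. Let $S$ be an independent set of slots of density $p$. We obtain the intermediate process by giving $i$ the outcome $V_s(z_i(s))$ if $s\in S$, and $\nul$ otherwise. Her history is a function of $(S,(V_s)_{s\in S})$ and her independent randomization.

Let $\G_s$ be generated by the others' histories $H_j(s)$ and the tables before $s$. Add to $\G_n$ a variable $\Theta\in\{0,1\}$ with conditional mean $\varphi(Z^\circ)$. Lemma~\ref{lem-dec} applies with $K\le CT/N$.

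When the tables are replaced by the $V'_s$, and conditionally on $\G_n$, player $i$ receives $y\ne\nul$ with probability
\[
\sum_e\gamma_z(y,e)=A(y|z,Z^\circ(s))/N+O(N^{-2}).
\]
The error comes from H1 and from sampling without replacement. Over $n$ slots it sums to $O(T/N)$. Writing $\E^\circ$ for the reference expectation, we conclude that
\[
\E_{\tau,\sigma_{-i}}[\psi\varphi(Z)]=\E^\circ[\bar\psi_\tau(Z^\circ)\varphi(Z^\circ)]+O\big(\sqrt{T/N}+\Lip\varphi/N\big).
\]

\emph{Step 3.}
Step 1 with $\tau=\sigma_i$ allows us to replace $\E^\circ$ by $\E_\sigma$. By \eqref{eq-lip} we can then replace $Z^\circ$ by $Z$. Both errors have the required size.

\medskip\noindent{\bf Under H3.}
Take $i=1$. Over finitely many slots every strategy is a mixture of pure ones, so we may assume that all strategies are pure.

\emph{Step 1: reduction to the display model.}
Let $P(y|z,z')=\sum_{y'}L_2(y,y'|z,z')$. Give each participant a mark in $\V=(\Y\setminus\{\nul\})^{\Z}$. If her pair is $z$ and her partner's is $z'$, the entry at $z$ is her true outcome. Each other entry $\tilde z$ is drawn independently from $P(\cdot|\tilde z,z')$. The two marks have full joint support. Her own mark has law $\prod_{\tilde z}P(\cdot|\tilde z,z')$, which does not depend on $z$.

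A player's private history, and hence her pair, can be computed from her trace. So the game is a display model, and $\psi(H_1(n))$, computed with $\tau$, is a function of the trace of player 1. We keep this function fixed when the rules change.

\emph{Step 2: creating indistinguishable players.}
Let $\kappa=\lceil N^{1/6}\rceil$ and $q=\lceil N^{1/3}\rceil$. Let $\E^\circ$ refer to the system in which players $1,\dots,\kappa$, called \emph{dummies}, always display one fixed element of $\Z$, and the others follow $\sigma$. Let $Z^\circ$ be the profile of the players $j>\kappa$. Let $Z^q$ be the profile of $q$ of them, sampled with replacement, once and for all, independently of the play. Hoeffding's inequality and a union bound over slots give, in every system,
\[
\E\max_{s\le n}\|Z^q(s)-Z^\circ(s)\|\le C\sqrt{\frac{\log N}q}\le\frac C{N_*}.
\]
Also $\|Z-Z^\circ\|\le2\kappa/N\le C/N_*$.

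For a fixed sample, $\psi\varphi(Z^q)$ and $\bar\psi_\tau(Z^q)\varphi(Z^q)$ are functions of at most $q+1$ traces. Turn the first $\kappa$ players into dummies one at a time. By Proposition~\ref{prop-inf}, this changes their expectations by at most
\[
C\kappa(T+\log N)\log N\sqrt{q/N}\le C(T+\log N)/N_*\le C\sqrt{T/N_*}.
\]
Together with \eqref{eq-lip}, this shows that the two expectations in the theorem are, within the allowed error,
\[
\E^\circ[\psi\varphi(Z^\circ)]\qquad\text{and}\qquad\E^\circ[\bar\psi_\tau(Z^\circ)\varphi(Z^\circ)].
\]

\emph{Step 3: decoupling.}
Let $\G_s$ be generated by the record before $s$ with the identities of the dummies erased. Add to $\G_n$ a variable $\Theta\in\{0,1\}$ with conditional mean $\varphi(Z^\circ)$. If exactly one dummy is selected in slot $s$, let $V_s$ be her mark; otherwise let $V_s=\nul$. Then $\Ent(V_s)\le C(\kappa/N)\log N$.

Given $\G_n$, the erased identities in these slots are independent and uniform. Player 1 meets another dummy with probability at most $CT\kappa/N$. Outside this event, her trace is $(V_s)$ restricted to an independent set $S$ of density $1/\kappa$. Lemma~\ref{lem-dec} applies with $K\le CT\log N/\kappa\le CT/N_*$. With the decoupled marks, and given $\G_n$, her outcome is $y\ne\nul$ with probability
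\[
\frac{N-\kappa}{N-1}\cdot\frac{A(y|z,Z^\circ(s))}N.
\]
Her history is then within $CT\kappa/N$ in total variation of that of a macroscopic player facing $Z^\circ$. The two expectations of Step 2 therefore differ by at most $C\sqrt{T/N_*}$. \qed

\subsection*{Proof of Theorem \ref{thm-eq}}

For slot $n$ put $T=1+n/N$ and $\eta_n=\sqrt{T/N_*}$. Since $\sum_nw_nn/N\le1/\beta$, Jensen's inequality gives $\sum_nw_n\eta_n\le\sqrt2\,\delta$.

Given all current pairs, the expectation of $NG_i(n)$ is $r(z_i(n),Z(n))+O(1/N)$. For each $z$, apply Theorem~\ref{thm-main} with $\psi=1_{\{z_i(n)=z\}}$, taking $\varphi=1$ and then $\varphi$ equal to an affine rescaling of $r(z,\zeta(n))$. Summing over $z$ and $n$ proves the first bound.

For the second, fix $z$ and put $F(\zeta)=\zeta(n)(z)-\Phi_n(\zeta)(z)$. By \eqref{eq-lip}, $\Lip F\le CT$. Use the same $\psi$ with $\tau=\sigma_i$, and average over $i$. This gives
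\[
|\E_\sigma[F(Z)\varphi(Z)]|\le C(\eta_n+\Lip\varphi/N_*),
\]
and by linearity $\varphi$ may take values in $[-1,1]$. Take $\varphi$ to be $F/\eta_n$ clipped to $[-1,1]$. Then $\Lip\varphi/N_*\le C\eta_n$ and $|F|\le F\varphi+\eta_n$. Hence $\E_\sigma|F(Z)|\le C\eta_n$. Sum over $z$ and $n$. The statements on equilibria follow from the two bounds. \qed

\subsection*{Proof of Corollary \ref{cor-mon}}

We follow the uniqueness argument of \cite{LL}. Let $u$ be the optimal policy that generates $\mu$. As the states are uncoupled, the law of $z(n)$ for a macroscopic player using $u$ does not depend on the path she faces. Its average over the $N$ initial states is $\mu(n)$. Average the Nash inequalities for the deviation $u$ over $i$, and use Theorem~\ref{thm-eq}:
\[
\sum_nw_n\E\langle\mu(n)-Z(n),r(\cdot,Z(n))\rangle\le\epsilon+C\delta.
\]
Against any path $\zeta$, a macroscopic player using $\sigma_i$ controls a chain with jump probabilities $Q/N$. Optimality of $u$ gives $\sum_nw_n\langle\Phi_n(\zeta)-\mu(n),r(\cdot,\mu(n))\rangle\le0$. By the second bound of Theorem~\ref{thm-eq},
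\[
\sum_nw_n\E\langle Z(n)-\mu(n),r(\cdot,\mu(n))\rangle\le C\delta.
\]
Add the two inequalities. \qed

\subsection*{Proof of Theorem \ref{thm-sharp}}

\emph{The model.} The states are $0$ and $1$, the actions are \emph{work} and \emph{rest}, and $J_1=1$. Let $m$ be the fraction of players in state $1$, initially $1/2$. Put
\[
f(m)=\min(\max(m,\tfrac14),\tfrac34),\qquad\theta=\frac1{4+b},\qquad c(m)=\frac\theta{200}\big(\tfrac18-|m-\tfrac12|\big)_+.
\]
A selected player's new state is $1$ with probability $f(m)$ if she works, and $f(m)-1/8$ if she rests. She notices only changes of state. She gains $m-c(m)$ if she works and $m$ if she rests. All transition probabilities are at least $1/8$, so H1 and H2 hold.

\emph{Always working is a Nash equilibrium.} When all work, $k=Nm$ goes up with probability $u_k=(1-m)f(m)$ and down with probability $d_k=m(1-f(m))$. Both are at most $1/4$. A player's unnormalized discounted gain $V(k)$ does not depend on her own state. With $D(k)=V(k+1)-V(k)$, it satisfies
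\[
V(k)=\frac{m-c(m)}N+\rho\big[V(k)+u_kD(k)-d_kD(k-1)\big].
\]
Taking differences gives $D=a+\rho\mathsf PD$ on $\{0,\dots,N-1\}$, where $a(k)\ge1/(2N^2)$ and
\[
(\mathsf PD)(k)=u_{k+1}D(k+1)+d_kD(k-1)+(1-u_k-d_{k+1})D(k).
\]
The matrix $\mathsf P$ is nonnegative. It is substochastic because $u_k-d_k=f(m)-m$ is nonincreasing. Hence $D\ge\omega$ whenever $\omega\le a+\rho\mathsf P\omega$.

Take $\omega=\omega_0^+$, where $\omega_0(k)=\theta(\frac1{25}-(\frac kN-\frac12)^2)$. The required inequality is clear where $\omega(k)=0$. Elsewhere $u_k=d_k$ and $u_{k+1}=d_{k+1}$ for large $N$, so
\[
(\mathsf P\omega)(k)-\omega(k)\ge-\frac{2\theta u_k}{N^2}+(u_{k+1}-u_k)\big(\omega_0(k+1)-\omega_0(k)\big)\ge-\frac{2\theta}{N^2}.
\]
Also $(1-\rho)\omega\le b\theta/(25N^2)$ and $(2+b/25)\theta\le1/2$. Thus $D\ge\omega\ge0$.

Suppose that a selected player in state $x$ rests once. She saves $c(m)$ and loses $\rho D(k-x)/8$. If $c(m)>0$ and $N$ is large, then $|(k-x)/N-1/2|\le1/7$ and $\rho\ge1/2$. Hence $D(k-x)\ge\theta/52$, and the loss is at least $\theta/832>c(m)$. So $V$ solves her Bellman optimality equation. Working is optimal even if she observes $m$.

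\emph{It is not a mean field equilibrium.} By always resting, a macroscopic player gains an additional $\sum_nw_n\E\,c(m_n)$. While $m_n\in[1/4,3/4]$, it is a martingale whose steps have variance at most $1/(2N^2)$. By Doob's maximal inequality, with probability at least $1/2$ it stays within $1/16$ of $1/2$ for all $n\le N^2/256$. These slots have total weight at least $1-e^{-b/256}$. The additional gain is therefore at least $\theta(1-e^{-b/256})/6400$, and any smaller positive $\epsilon_b$ will do. \qed

\begin{thebibliography}{99}
\bibitem{TLEA} H. Tembine, J.-Y. Le Boudec, R. El-Azouzi and E. Altman. Mean field asymptotics of Markov decision evolutionary games and teams. \emph{GameNets}, 2009; arXiv version, 2011.
\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on and K. Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{BFKN} L. Boczkowski, O. Feinerman, A. Korman and E. Natale. Limits for rumor spreading in stochastic populations. arXiv:1712.08507.
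\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.
\bibitem{DG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DGG} J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209.
\bibitem{Ellison} G. Ellison. Cooperation in the prisoner's dilemma with anonymous random matching. \emph{Rev. Econ. Stud.} 61, 1994.
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econ. Theory} 79, 1998.
\bibitem{Kandori} M. Kandori. Social norms and community enforcement. \emph{Rev. Econ. Stud.} 59, 1992.
\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
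\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.
\bibitem{SW} T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, April 2026.
\bibitem{TZ} L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040.
\end{thebibliography}
\end{document}
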